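\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\st}{\mathsf{s}}
\newcommand{\Val}{\mathrm{Val}}
\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\op}[1]{\| #1 \|_{\mathrm{op}}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Memory Bounds for Linear Swap Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\emph{Linear swap regret} compares a learner in $\reals^d$ with every affine modification of its own play. The known algorithms for it either store a $d\times d$ table or need a number of rounds exponential in the inverse accuracy. This paper shows that one of the two costs must be paid, already on the Euclidean ball and against an oblivious adversary. For every memory size between $d\,\mathrm{polylog}(dT)$ and $d^2/\mathrm{polylog}(T)$ bits, the minimax average regret after $T$ rounds is $\Theta(1/\log^2 T)$. With $O(d^2\log(dT))$ bits it drops to $O(\sqrt{d/T})$. We also determine the trade-off for modifications that differ from the identity in rank at most $k$, for every $k\ge2$. With $S$ bits in the same range, the minimax average regret is $\min\{1,\sqrt{k/T}+kd/S\}$ up to logarithmic factors, and approximate regret-matching with a low-rank estimate of the table attains it.
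\end{abstract}

\section{Introduction}

Correlated equilibria are usually learned by minimizing swap regret~\cite{hart,blum}. When strategies form a convex set in $\reals^d$, full swap regret can require exponentially many rounds~\cite{efglower}, so attention has turned to \emph{linear} swap regret, in which the deviations are affine maps. This can be brought down to $\epsilon$ per round in $\mathrm{poly}(d,1/\epsilon)$ rounds~\cite{ggm,farina,dffps,response}. Each of these algorithms maintains on the order of $d^2$ numbers, where external regret needs only $d$~\cite{zinkevich}. The tree reductions of Dagan et al.~\cite{dagan} and Peng and Rubinstein~\cite{pengswap} can be run with $O(d/\epsilon)$ numbers, but they take $\exp(\tilde O(1/\epsilon))$ rounds. This leaves open whether one algorithm can have both a polynomial rate and subquadratic memory. The question is the counterpart for swap regret of the one that Woodworth and Srebro~\cite{woodworth} asked for convex optimization.

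Estimating the table of regrets is the obvious way to try. Building on~\cite{greenwald,waugh}, D'Orazio, Morrill, and Wright~\cite{dorazio} showed that a $\Phi$-regret-matching algorithm may play the fixed point computed from estimated regrets, and that the estimation error is then simply added to the bound on the potential. Their analysis takes the estimator as given. It does not consider how small the error of an estimator of a given size can be, or whether another kind of algorithm could use the same memory better.

We answer these questions on the Euclidean ball. Applying the idea of~\cite{dorazio} to a low-rank estimate gives, with $S$ bits, average regret $\tilde O(\sqrt{k/T}+kd/S)$ against deviations of rank $k$. Our main result is that no algorithm improves on this by more than logarithmic factors until $S$ is nearly $d^2$. For linear swap regret itself we find the rate up to a constant factor. A learner with at most $\epsilon^3d^2$ bits needs $2^{\Omega(1/\sqrt\epsilon)}$ rounds to reach average regret $\epsilon$, and a new algorithm with $\tilde O(d/\epsilon)$ bits reaches it in $2^{O(1/\sqrt\epsilon)}$ rounds. The same rate holds for a forecaster that competes with affine recalibrations of its forecasts.

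To our knowledge, no memory lower bound superlinear in the dimension was known for linear swap regret. The bounds for prediction with expert advice~\cite{srinivas,pengmemory} concern memory smaller than the number of actions. A choice between quadratic memory and exponential time is known for parity learning~\cite{raz}, and there are memory trade-offs for linear regression and convex optimization~\cite{sharan,marsden}. Our hard instance borrows its tree of time scales from the swap regret lower bounds in~\cite{dagan,pengswap,efglower}. Those constructions need new actions or directions as the tree grows. The added ingredient here is a way to reuse fewer than $d$ directions, over a much longer horizon, without a small memory being able to recognize them. The argument relies on rotations, and it does not settle the case where the strategy set is a simplex.

\section{Preliminaries}

Let $\ball$ be the Euclidean unit ball of $\reals^d$. In each round $t=1,\dots,T$ the learner plays $x_t\in\ball$, then observes $r_t\in\ball$ and earns $\ip{r_t}{x_t}$. We assume $T\ge4$ and write $L=\lfloor\log_2T\rfloor$. The symbol $\norm{\cdot}$ is the Euclidean or Frobenius norm, $\op{\cdot}$ the operator norm, and $\norm{\cdot}_*$ the nuclear norm. Euclidean projection onto a convex set $K$ is $\Pi_K$. The letters $c$ and $C$ denote positive universal constants.

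\subsection{Action Transformations}

An action transformation is an affine map $\phi(x)=Mx+b$ with $\phi(\ball)\subseteq\ball$. Since $b=\phi(0)$ and $Mx=(\phi(x)-\phi(-x))/2$, it has $\norm b\le1$ and $\op M\le1$. For $0\le k\le d$, let $\Phi_k$ consist of the transformations with $M=0$ or $\rank(M-\Id)\le k$.

The set $\Phi_0$ gives external regret and $\Phi_d$ gives linear swap regret. Small $k$ is analogous to internal regret, whose transformations on a simplex are rank-one changes of the identity. For example, $\Phi_2$ contains every rotation of a single plane.

\subsection{Regret}

The cumulative regret for $\phi$ is $R^\phi_T=\sum_{t=1}^T\ip{r_t}{\phi(x_t)-x_t}$, and the quantity of interest is
\begin{equation}\label{objective}
\E\left[\frac1T\max_{\phi\in\Phi_k}R^\phi_T\right].
\end{equation}
All of these regrets are linear functions of one table. Define
\[
\rho(x,r)=\big(rx^\top,\;r,\;\ip rx\big)\in\reals^{d\times d}\times\reals^d\times\reals,
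\qquad R_t=\sum_{s=1}^t\rho(x_s,r_s).
\]
Represent a constant transformation by $w=(0,b,-1)$, and one with $\rank(M-\Id)\le k$ by $w=(M-\Id,b,0)$. In both cases $R^\phi_T=\ip{w}{R_T}$. Let $K$ be the convex hull of all these representatives. It is compact, and $\norm w^2\le4k+2$ on $K$. Errors in the table are measured by $\norm{\Delta}_K=\max_{w\in K}|\ip w\Delta|$.

\subsection{Memory}

An \emph{$S$-bit learner} carries a state in $\{0,1\}^S$ from one round to the next. Its play $x_t$ is a function of the state, and its next state is a function of the state and $r_t$. Both functions may depend on $t$ and on a random seed of any length that is independent of the rewards. They are arbitrary measurable functions, so computation within a round is not counted.

Let $\Val_k(S)$ be the infimum over $S$-bit learners of the supremum of~\eqref{objective} over fixed reward sequences. Lower bounds on $\Val_k(S)$ thus hold for oblivious adversaries. Our algorithms are deterministic, so our upper bounds also hold for adaptive ones.

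\section{Approximate Regret-Matching}

For $\eta>0$ we use the potential and link function
\[
G(R)=\max_{w\in K}\left\{\ip wR-\frac{\norm w^2}{2\eta}\right\},\qquad g(R)=\Pi_K(\eta R).
\]
For any $w=(A,b,a)\in K$, the map $x\mapsto x+Ax+b+ax$ is a convex combination of action transformations. By Brouwer's theorem it has a fixed point $x\in\ball$, which we call a fixed point of $w$. Such a point satisfies the Blackwell condition $\ip{w}{\rho(x,r)}=0$ for all $r$~\cite{greenwald,ggm}.

\begin{definition}
An \emph{approximate regret-matching} algorithm keeps estimates $\tilde R_t$ of $R_t$, with $\tilde R_0=0$, and plays a fixed point $x_t$ of $g(\tilde R_{t-1})$. Its \emph{fitting error} in round $t$ is $\Delta_t=\tilde R_t-\tilde R_{t-1}-\rho(x_t,r_t)$.
\end{definition}

This is the scheme of~\cite{dorazio}, moved to a convex action set. That analysis pays for the distance between $g(R_{t-1})$ and $g(\tilde R_{t-1})$ in every round. When old rewards cannot be revisited, a single fitting error would then be charged repeatedly. The following variant evaluates the potential at the estimate to avoid this.

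\begin{restatable}{theorem}{approxthm}\label{thm-approx}
With $\eta=\sqrt{(4k+2)/(3T)}$, an approximate regret-matching algorithm guarantees, for every reward sequence,
\[
\max_{\phi\in\Phi_k}R^\phi_T\le\sqrt{(12k+6)T}+2\sum_{t=1}^T\norm{\Delta_t}_K.
\]
\end{restatable}

Appendix~\ref{app-proofs} contains the proofs of this and all later statements.

\section{Bounds}

\subsection{Low-Rank Estimates}

We keep the matrix part of the estimate at rank $m$. After adding $r_tx_t^\top$, we subtract the $(m+1)$-th singular value from each of the top $m+1$ singular values. This shrinkage step comes from Frequent Directions and its version for matrix products~\cite{liberty,mroueh}, and it has been used for external regret in~\cite{luo}.

\begin{restatable}{theorem}{lowrank}\label{thm-lowrank}
For $1\le m\le d$, approximate regret-matching with rank-$m$ estimates uses $O(md\log(dT))$ bits and guarantees
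\[
\frac1T\max_{\phi\in\Phi_k}R^\phi_T\le\sqrt{\frac{12k+6}{T}}+\frac6T+\frac{8k}{m}\,\mathbf 1[m<d].
\]
\end{restatable}

The last term does not decrease with $T$, and for $k=d$ the bound is useful only when the entire table is stored. Up to logarithmic factors, every algorithm shares both limitations.

\subsection{Arbitrary Algorithms}

Our main result is the following.

\begin{restatable}{theorem}{memorylb}\label{thm-memory}
There is a universal $c\in(0,1]$ such that, for $2\le k\le d$ and $d\le S\le c\,d^2/L^6$,
\[
\Val_k(S)\ge\frac{c}{L^2}\min\left\{1,\frac{kd}{L^4S}\right\}.
\]
\end{restatable}

In the proof, the rounds are the leaves of a binary tree, and the adversary holds a dictionary of random pairs $(a_i,b_i)$. Each node picks a pair, adds a multiple of $a_i$ to the rewards in its left half, and adds the same multiple of $b_i$ in its right half. To avoid external regret the learner must follow a common drift. If it cannot separate the drift from the added vectors, it goes on playing some $a_i$ after the reward has changed to $b_i$. A small rotation of each $a_i$ toward $b_i$ then improves its play.

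Pairs must be reused, and a learner could match the stream against a few stored vectors to take them apart. To prevent this, each node withdraws a whole batch of pairs from circulation while it lasts and uses a random one of them. Whatever the learner knows about the batch must already be in its memory, and little of that can concern the chosen pair.

The same tree shows that the first term of Theorem~\ref{thm-lowrank} is needed as well.

\begin{restatable}{theorem}{statlb}\label{thm-stat}
For $2\le k\le d$ and every $S$, we have $\Val_k(S)\ge cL^{-4}\min\{1,\sqrt{k/T}\}$.
\end{restatable}

Theorems~\ref{thm-lowrank}--\ref{thm-stat} and the trivial bound $\Val_k(S)\le2$ determine the trade-off. For $2\le k\le d$, up to factors polylogarithmic in $dT$,
\[
\Val_k(S)\approx
\begin{cases}
\min\{1,\sqrt{k/T}+kd/S\} & \text{if } Cd\log(dT)\le S\le cd^2/L^6,\\[2pt]
\min\{1,\sqrt{k/T}\} & \text{if } S\ge Cd^2\log(dT).
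\end{cases}
\]
In particular, no function approximator of the same size does substantially better than a low-rank matrix in the worst case. Even $\Phi_2$, whose members have only $O(d)$ parameters, requires $\tilde\Omega(d^2)$ bits for cumulative regret $O(\sqrt T)$ at $T=d^3$.

\subsection{Linear Swap Regret}

For $k=d$, Theorem~\ref{thm-memory} gives the lower bound $c/L^2$, while the tree reductions~\cite{dagan,pengswap} give $O(\log L/L)$. We close this gap with a form of projected gradient ascent that restarts each step from a mixture of moving averages. Let $\ell=\lfloor L/2\rfloor$ and $\kappa_j=(\ell-j)/(j+1)$. For $0\le j<\ell$ put $\alpha_j=\kappa_j^2-\kappa_{j+1}^2$, so that $\sum_j\alpha_j=\ell^2$. Starting from $y^j_1=0$, the algorithm is
\begin{equation}\label{filter}
x_t=\frac1{\ell^2}\sum_{j=0}^{\ell-1}\alpha_jy^j_t,\qquad
v_t=\Pi_\ball\Big(x_t+\frac{r_t}{\ell^2}\Big),\qquad
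y^j_{t+1}=(1-2^{-j})y^j_t+2^{-j}v_t.
\end{equation}
Rotations profit from the phase lag between rewards and plays. The weights $\alpha_j$ spread this lag over all time scales, in the spirit of Bode's relation between gain and phase~\cite{bode}.

\begin{restatable}{theorem}{filterthm}\label{thm-filter}
Algorithm~\eqref{filter} can be run with $O(dL\log(dT))$ bits and guarantees $\frac1T\max_{\phi\in\Phi_d}R^\phi_T\le C/L^2$. Hence
\[
\Val_d(S)=\Theta(1/\log^2T)\qquad\text{whenever}\quad CdL\log(dT)\le S\le cd^2/L^6.
\]
\end{restatable}

Within this range, additional memory improves the regret by at most a constant factor. In terms of rounds, suppose that $d\le S\le\epsilon^3d^2$ and $L<\sqrt{c/\epsilon}$. Then Theorem~\ref{thm-memory} applies and gives $\Val_d(S)>\epsilon$, so such a learner needs $T\ge2^{\sqrt{c/\epsilon}}$. With the full table, $O(d/\epsilon^2)$ rounds suffice. Gradient descent is already known to handle symmetric linear deviations~\cite{proximal}, which is consistent with our lower bound coming from rotations.

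The bounds carry over to forecasting, where $x_t\in\ball$ predicts an outcome $r_t\in\ball$ and $\phi$ is a recalibration.

\begin{restatable}{corollary}{forecast}\label{cor-forecast}
Let $T$ be a power of two. For $S$-bit forecasters, the minimax expected value of
\[
\frac1T\max_{\phi\in\Phi_d}\sum_{t=1}^T\big(\norm{r_t-x_t}^2-\norm{r_t-\phi(x_t)}^2\big)
\]
is $\Theta(1/\log^2T)$ if $CdL\log(dT)\le S\le cd^2/L^6$, and $O(\sqrt{d/T})$ if $S\ge Cd^2\log(dT)$.
\end{restatable}

\begin{thebibliography}{99}\small

\bibitem{hart} S.~Hart and A.~Mas-Colell. A simple adaptive procedure leading to correlated equilibrium. \emph{Econometrica}, 68(5):1127--1150, 2000.

\bibitem{blum} A.~Blum and Y.~Mansour. From external to internal regret. \emph{JMLR}, 8:1307--1324, 2007.

\bibitem{efglower} C.~Daskalakis, G.~Farina, N.~Golowich, T.~Sandholm, and B.~H. Zhang. A lower bound on swap regret in extensive-form games. arXiv preprint, 2024.

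\bibitem{ggm} G.~J. Gordon, A.~Greenwald, and C.~Marks. No-regret learning in convex games. In \emph{ICML}, 2008.

\bibitem{farina} G.~Farina and C.~Pipis. Polynomial-time linear-swap regret minimization in imperfect-information sequential games. In \emph{NeurIPS}, 2023.

\bibitem{dffps} C.~Daskalakis, G.~Farina, M.~Fishelson, C.~Pipis, and J.~Schneider. Efficient learning and computation of linear correlated equilibrium in general convex games. In \emph{STOC}, 2025.

\bibitem{response} I.~Anagnostides, G.~Farina, M.~Fishelson, H.~Luo, and J.~Schneider. Swap regret minimization through response-based approachability. arXiv:2602.06264, 2026.

\bibitem{zinkevich} M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In \emph{ICML}, 2003.

\bibitem{dagan} Y.~Dagan, C.~Daskalakis, M.~Fishelson, and N.~Golowich. From external to swap regret 2.0: An efficient reduction for large action spaces. In \emph{STOC}, 2024.

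\bibitem{pengswap} B.~Peng and A.~Rubinstein. Fast swap regret minimization and applications to approximate correlated equilibria. In \emph{STOC}, 2024.

\bibitem{woodworth} B.~Woodworth and N.~Srebro. Open problem: The oracle complexity of convex optimization with limited memory. In \emph{COLT}, 2019.

\bibitem{greenwald} A.~Greenwald, Z.~Li, and C.~Marks. Bounds for regret-matching algorithms. In \emph{ISAIM}, 2006.

\bibitem{waugh} K.~Waugh, D.~Morrill, J.~A. Bagnell, and M.~Bowling. Solving games with functional regret estimation. In \emph{AAAI}, 2015.

\bibitem{dorazio} R.~D'Orazio, D.~Morrill, and J.~R. Wright. Bounds for approximate regret-matching algorithms. arXiv preprint, 2019.

\bibitem{srinivas} V.~Srinivas, D.~P. Woodruff, Z.~Xu, and S.~Zhou. Memory bounds for the experts problem. In \emph{STOC}, 2022.

\bibitem{pengmemory} B.~Peng and A.~Rubinstein. Near optimal memory-regret tradeoff for online learning. In \emph{FOCS}, 2023.

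\bibitem{raz} R.~Raz. Fast learning requires good memory: A time-space lower bound for parity learning. In \emph{FOCS}, 2016.

\bibitem{sharan} V.~Sharan, A.~Sidford, and G.~Valiant. Memory-sample tradeoffs for linear regression with small error. In \emph{STOC}, 2019.

\bibitem{marsden} A.~Marsden, V.~Sharan, A.~Sidford, and G.~Valiant. Efficient convex optimization requires superlinear memory. In \emph{COLT}, 2022.

\bibitem{liberty} E.~Liberty. Simple and deterministic matrix sketching. In \emph{KDD}, 2013.

\bibitem{mroueh} Y.~Mroueh, E.~Marcheret, and V.~Goel. Co-occurring directions sketching for approximate matrix multiply. In \emph{AISTATS}, 2017.

\bibitem{luo} H.~Luo, A.~Agarwal, N.~Cesa-Bianchi, and J.~Langford. Efficient second order online learning by sketching. In \emph{NeurIPS}, 2016.

\bibitem{bode} H.~W. Bode. \emph{Network Analysis and Feedback Amplifier Design}. Van Nostrand, 1945.

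\bibitem{proximal} Y.~Cai, C.~Daskalakis, H.~Luo, C.-Y. Wei, and W.~Zheng. Proximal regret and proximal correlated equilibria: A new tractable solution concept for online learning and games. arXiv preprint, 2025.

\bibitem{blm} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{davidson} K.~R. Davidson and S.~J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, volume~1, 2001.

\bibitem{russo} D.~Russo and J.~Zou. Controlling bias in adaptive data analysis using information theory. In \emph{AISTATS}, 2016.

\bibitem{xu} A.~Xu and M.~Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. In \emph{NeurIPS}, 2017.

\end{thebibliography}

\appendix

\section{Existing Results}

We write $\mathcal N(V)$ for the centered Gaussian law on $\reals^d$ with covariance $(V/d)\Id$, and $\MI$ for mutual information in nats.

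\begin{lemma}[\cite{blm,davidson}]\label{lem-gauss}
If $v\sim\mathcal N(V)$, then $\mathrm{Var}\norm v\le V/d$ and $\Pr(\norm v>\sqrt V+s)\le e^{-ds^2/(2V)}$ for $s\ge0$. If $W$ has $N$ independent $\mathcal N(1)$ columns, then $\Pr(\op W>1+\sqrt{N/d}+s/\sqrt d)\le e^{-s^2/2}$.
\end{lemma}

\begin{lemma}[\cite{russo,xu}]\label{lem-info}
If $e\sim\mathcal N(V)$ and $x$ is a random element of $\ball$, then $|\E\ip ex|\le\sqrt{2V\,\MI(e;x)/d}$.
\end{lemma}

This is Lemma~1 of~\cite{xu}, since $\ip ex$ is centered and $(V/d)$-subgaussian when $e$ and $x$ are independent. We also use the chain rule, data processing, and their standard consequence that
\begin{equation}\label{superadd}
\sum_{i=1}^q\MI(\xi_i;\st\mid Y)\le\MI(\xi_1,\dots,\xi_q;\st\mid Y)\le S\ln2
\end{equation}
whenever $\st\in\{0,1\}^S$ and $\xi_1,\dots,\xi_q$ are independent given $Y$.

\section{Proofs}\label{app-proofs}

\approxthm*
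\begin{proof}
The maximum defining $G(R)$ is attained at $g(R)$. By strong concavity, every $w\in K$ satisfies
\[
\ip wR-\frac{\norm w^2}{2\eta}\le G(R)-\frac{\norm{w-g(R)}^2}{2\eta}.
\]
We also have $\ip w\rho\le\ip{g(R)}\rho+\norm{w-g(R)}^2/(2\eta)+\eta\norm\rho^2/2$ and $\ip w\Delta\le\norm\Delta_K$. Adding the three inequalities and maximizing over $w$ gives
\[
G(R+\rho+\Delta)\le G(R)+\ip{g(R)}{\rho}+\frac\eta2\norm\rho^2+\norm\Delta_K.
\]
Take $R=\tilde R_{t-1}$, $\rho=\rho(x_t,r_t)$ and $\Delta=\Delta_t$. The inner product is zero by the choice of $x_t$, and $\norm\rho^2\le3$. Since $G(0)\le0$, we get $G(\tilde R_T)\le3\eta T/2+\sum_t\norm{\Delta_t}_K$. Finally $R_T=\tilde R_T-\sum_t\Delta_t$, so for $w\in K$,
\[
\ip w{R_T}\le G(\tilde R_T)+\frac{4k+2}{2\eta}+\sum_t\norm{\Delta_t}_K.
\]
Substituting $\eta$ completes the proof.
\end{proof}

\lowrank*
\begin{proof}
Let $X_t$ be the matrix part of $\tilde R_t$. The matrix $X_{t-1}+r_tx_t^\top$ has rank at most $m+1$. Let $\sigma_t$ be its $(m+1)$-th singular value, with $\sigma_t=0$ if $m=d$. Shrinkage leaves rank at most $m$, changes the matrix by $\sigma_t$ in operator norm, and lowers its nuclear norm by $(m+1)\sigma_t$.

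Write the result as a product of two $d\times m$ factors, using the singular value decomposition. Round their entries so that the product changes by at most $1/T$ in nuclear norm; this defines $X_t$. Update the vector and scalar parts exactly and round each with error at most $1/T$. Then
\[
\norm{X_t}_*\le\norm{X_{t-1}}_*+1-(m+1)\sigma_t+1/T.
\]
All stored numbers are therefore $O(T)$, and $O(\log(dT))$ bits each are enough. The same inequality gives $\sum_t\sigma_t\le(T+1)/(m+1)\le2T/m$.

The matrix part of any $w\in K$ has nuclear norm at most $2k$ and operator norm at most $2$. Hence $\norm{\Delta_t}_K\le2k\sigma_t+3/T$, and Theorem~\ref{thm-approx} gives the bound.
\end{proof}

Both lower bounds use the following random vectors.

\begin{definition}[Tree instance]
Let $\ell\ge2$ and $\ell\le n\le10^{-4}d/\ell^2$. Draw $z,a_1,b_1,\dots,a_n,b_n$ independently from $\mathcal N(1)$. Give each internal node $\nu$ of the complete binary tree of depth $\ell$ a label $i(\nu)\in\{1,\dots,n\}$. The labels may be random, but they are independent of the vectors and distinct along each path from the root. Put
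\[
V_j=\tfrac14(1+1/\ell)^j,\qquad\lambda_j=\sqrt{V_j/\ell}.
\]
The root has vector $u_{\mathrm{root}}=z/2$. If $\nu$ has depth $j$, its left child has vector $u_\nu+\lambda_ja_{i(\nu)}$ and its right child has vector $u_\nu+\lambda_jb_{i(\nu)}$.
\end{definition}

A node of depth $j$ has $u_\nu\sim\mathcal N(V_j)$, and $V_\ell\le e/4<0.68$. Fix a leaf $h$ with path $\nu_0,\dots,\nu_\ell=h$. Write $(a^j,b^j)$ for the pair used at $\nu_j$, and $P$ for the set of $j$ such that $\nu_{j+1}$ is a right child. Then
\[
u_h=\frac z2+\sum_{j\notin P}\lambda_ja^j+\sum_{j\in P}\lambda_jb^j.
\]
Define
\[
y_h=\sum_{j\in P}\lambda_ja^j-\sum_{j\notin P}\lambda_jb^j,\qquad
e_h=y_h-\frac{u_h}{\ell},\qquad
\chi_j=u_{\nu_j}+\lambda_ja^j\quad(j\in P).
\]
The $\chi_j$ are the vectors of the left siblings of the path. Their subtrees contain exactly the leaves that precede $h$.

\begin{lemma}\label{lem-indep}
The vector $e_h$ has law $\mathcal N(V)$ with $V\le1$, and it is independent of $(\chi_j)_{j\in P}$.
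\end{lemma}
\begin{proof}
All of these vectors are fixed linear combinations of the independent $\mathcal N(1)$ vectors $z,a^0,b^0,\dots,a^{\ell-1},b^{\ell-1}$, so it suffices to compare coefficients. The only vector common to $y_h$ and $\chi_j$ is $a^j$, so their coefficients have inner product $\lambda_j^2=V_j/\ell$. The part common to $u_h$ and $\chi_j$ is $u_{\nu_j}$, so theirs have inner product $V_j$. Thus $e_h$ is uncorrelated with every $\chi_j$, and joint Gaussianity gives independence. Since $y_h$ and $u_h$ have no vector in common, $V=(V_\ell-1/4)+V_\ell/\ell^2\le1$.
\end{proof}

The next lemma shows that plays which carry little information about $e_h$ have large regret.

\begin{lemma}\label{lem-deviation}
Let $k\ge2$ and $f=\min\{1,\lfloor k/2\rfloor/n\}$. For each leaf $h$ of a tree instance, let $x_h$ be a random element of $\ball$ with $\MI(e_h;x_h)\le10^{-4}d/\ell^2$. Put $\mu=2^{-\ell}\sum_h\E\ip{u_h}{x_h}$.
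\begin{enumerate}
\item[(a)] Every leaf satisfies $\E\ip{u_h}{z/\norm z}\ge0.49$.
\item[(b)] If $\mu\ge0.1$, there is a random rotation $\phi\in\Phi_k$, depending only on the pairs $(a_i,b_i)$ and independent coins, with
\begin{equation}\label{gain}
2^{-\ell}\sum_h\E\ip{u_h}{\phi(x_h)-x_h}\ge9\cdot10^{-4}f/\ell^2.
\end{equation}
\end{enumerate}
If $\mu<0.1$, then by (a) the constant map $\phi\equiv z/\norm z$ satisfies~\eqref{gain}.
\end{lemma}
\begin{proof}
Note that $d\ge10^4$. The expectation in (a) is $\E\norm z/2$, which is at least $\sqrt{1-1/d}/2\ge0.49$ by Lemma~\ref{lem-gauss}.

For (b), let $W$ be the $d\times2n$ matrix with columns $a_1,b_1,\dots,a_n,b_n$. By Lemma~\ref{lem-gauss} and $\int_0^\infty8s^7e^{-s^2/2}\,ds=384$,
\[
(\E\op W^8)^{1/8}\le1+\sqrt{2n/d}+384^{1/8}/\sqrt d\le1.04.
\]
So $\E\op W^p\le2$ for $1\le p\le8$. Let
\[
A=\sum_{i=1}^n(b_ia_i^\top-a_ib_i^\top)=WJW^\top,
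\]
where $J$ is the orthogonal matrix with $n$ diagonal blocks $\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$.

We first show that $A^\top u_h$ is close to $y_h$. Given the labels, $u_h=z/2+W\gamma$ for a fixed $\gamma\in\reals^{2n}$ with $\norm\gamma\le1$, and $y_h=WJ^\top\gamma$. Hence $A^\top u_h-y_h=WJ^\top(W^\top u_h-\gamma)$. For a column $W_i$,
\[
\ip{W_i}{u_h}-\gamma_i=\gamma_i(\norm{W_i}^2-1)+\ip{W_i}{u_h-\gamma_iW_i}
\]
has second moment $2\gamma_i^2/d+(V_\ell-\gamma_i^2)/d$. Summing over $i$ gives $\E\norm{W^\top u_h-\gamma}^2\le3n/d$. By Cauchy--Schwarz,
\[
\E\norm{A^\top u_h-y_h}\le\sqrt{6n/d}\le0.025/\ell.
\]
Lemmas~\ref{lem-info} and~\ref{lem-indep} give $|\E\ip{e_h}{x_h}|\le0.015/\ell$. Since $y_h=u_h/\ell+e_h$,
\begin{equation}\label{firstorder}
2^{-\ell}\sum_h\E\ip{u_h}{Ax_h}\ge\frac{\mu-0.04}{\ell}\ge\frac{0.06}{\ell}.
\end{equation}

Now let $F$ be a uniformly random set of $fn$ labels, independent of everything else, and let $A_F=\sum_{i\in F}(b_ia_i^\top-a_ib_i^\top)$. This matrix is antisymmetric and has rank at most $k$. So $\phi(x)=\exp(\theta A_F)x$ is a rotation in $\Phi_k$ for every $\theta>0$. From
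\[
\exp(\theta A_F)=\Id+\theta A_F+\int_0^\theta(\theta-s)A_F\exp(sA_F)A_F\,ds
\]
we obtain, for all $u$ and $x$,
\[
\ip u{\phi(x)-x}\ge\theta\ip u{A_Fx}-\frac{\theta^2}2\norm{A_Fu}\,\norm{A_Fx}.
\]
Averaging over $F$ alone gives $\E_FA_F=fA$. Writing $W_F$ for the columns with labels in $F$, it also gives, for every $v$,
\[
\E_F\norm{A_Fv}^2\le\op W^2\,\E_F\norm{W_F^\top v}^2\le f\op W^4\norm v^2.
\]
Therefore
\[
\E_F\ip{u_h}{\phi(x_h)-x_h}\ge f\Big(\theta\ip{u_h}{Ax_h}-\frac{\theta^2}{2}\op W^4\norm{u_h}\Big).
\]
By Cauchy--Schwarz, $\E[\op W^4\norm{u_h}]\le2$. With~\eqref{firstorder}, the left side of~\eqref{gain} is at least $f(0.06\,\theta/\ell-\theta^2)$. Take $\theta=0.03/\ell$.
\end{proof}

\memorylb*
\begin{proof}
Assume $d\le S\le10^{-9}d^2/L^6$. Set $\ell=L$, $q=\lceil10^4L^3S/d\rceil$ and $n=Lq$. Then $n\le2\cdot10^4L^4S/d\le10^{-4}d/L^2$, as a tree instance requires.

\emph{The rewards.} Each node of depth $j$ has a pool of $(L-j)q$ labels, and the pool of the root contains all $n$. An internal node draws $q$ labels from its pool uniformly without replacement, using fresh randomness. It takes the first as its own label, and it passes the pool without these $q$ labels to both children. Identify rounds $1,\dots,2^L$ with the leaves from left to right and set $r_h=\Pi_\ball(u_h)$. Later rounds have reward $0$ and contribute no regret.

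This distribution does not depend on the learner. It suffices to bound the expected regret under it for each value of the seed, so we take the learner to be deterministic.

\emph{The information bound.} Fix a leaf $h$. We claim that
\begin{equation}\label{infobound}
\MI(e_h;x_h)\le\frac{LS\ln2}{q}\le\frac{10^{-4}d}{L^2}.
\end{equation}
Write $\xi^j=(a^j,b^j)$, and for $0\le j\le L$ define:
\begin{itemize}
\item $\st_j$, the learner's state just before the first round under $\nu_j$;
\item $D_j$, the unordered and unlabeled set of vector pairs whose labels are in the pool of $\nu_j$;
\item $Z_j=(z,\xi^0,\dots,\xi^{j-1})$;
\item $Y_j=(\chi_i)_{i\in P,\,i<j}$, which is a function of $Z_j$.
\end{itemize}
Let $\Gamma_j=\MI(Z_j;\st_j,D_j\mid Y_j)$. We have $\Gamma_0=0$, because $\st_0$ is constant and $z$ is independent of the pairs.

If $j\notin P$, then $\st_{j+1}=\st_j$. If $j\in P$, then $\st_{j+1}$ results from running the learner from $\st_j$ through the left subtree of $\nu_j$. The rewards there are generated from $\chi_j$ and $D_{j+1}$ with fresh randomness. In both cases $\st_{j+1}$ is conditionally independent of $Z_{j+1}$ given $(\st_j,D_{j+1},Y_{j+1})$. Hence
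\begin{align*}
\Gamma_{j+1}&\le\MI(Z_{j+1};\st_j,D_{j+1}\mid Y_{j+1})\\
&\le\MI(Z_{j+1};\st_j,D_{j+1}\mid Y_j)\\
&=\MI(Z_j;\st_j,D_{j+1}\mid Y_j)+\MI(\xi^j;\st_j,D_{j+1}\mid Z_j).
\end{align*}
The second line holds by the chain rule, since $Y_{j+1}$ extends $Y_j$ and is a function of $Z_{j+1}$. In the last line the first term is at most $\Gamma_j$, because $D_{j+1}$ is drawn from $D_j$ with randomness independent of $(Z_j,\st_j,D_j)$.

For the second term, let $\xi_1,\dots,\xi_q$ be the pairs withdrawn at $\nu_j$, in the order drawn, so that $\xi_1=\xi^j$. Labels are independent of vectors, and the batches along a path are disjoint. So these pairs are independent of one another and of $(Z_j,D_{j+1})$, and the term equals $\MI(\xi_1;\st_j\mid Z_j,D_{j+1})$. No reward before $\nu_j$ depends on the draws at $\nu_j$. Permuting $\xi_1,\dots,\xi_q$ therefore preserves their joint law with $(\st_j,Z_j,D_{j+1})$. By~\eqref{superadd}, the term is at most $S\ln2/q$.

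It follows that $\Gamma_L\le LS\ln2/q$. The play $x_h$ is a function of $\st_L$. The vector $e_h$ is a function of $Z_L$, and it is independent of $Y_L$ by Lemma~\ref{lem-indep}. Thus
\[
\MI(e_h;x_h)\le\MI(e_h;\st_L,Y_L)=\MI(e_h;\st_L\mid Y_L)\le\Gamma_L,
\]
which proves~\eqref{infobound}.

\emph{The regret.} Lemma~\ref{lem-deviation} now gives a random $\phi\in\Phi_k$ satisfying~\eqref{gain}. It remains to replace $u_h$ by $r_h$. We have $\E\norm{u_h}\le0.825$, and $(s-0.175)^+\le s^2/0.7$ for all real $s$. So
\begin{equation}\label{clip}
\E\norm{u_h-r_h}=\E(\norm{u_h}-1)^+\le\frac{\mathrm{Var}\norm{u_h}}{0.7}\le\frac1d\le\frac{10^{-4}f}{L^2},
\end{equation}
where the last step uses $f\ge1/n$. Since $\norm{\phi(x)-x}\le2$, the expected regret is at least $2^L\cdot7\cdot10^{-4}f/L^2$. Finally $2^L>T/2$ and $f\ge\min\{1,kd/(6\cdot10^4L^4S)\}$, so the theorem holds with $c=10^{-9}$.
\end{proof}

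\statlb*
\begin{proof}
Let $H=\min\{k/2,\,T,\,10^{-4}d/L^2\}$. If $H<4$, then $k\le4\cdot10^4L^2$. Multiplying a fixed unit vector by independent random signs forces expected external regret at least $\sqrt{T/2}$ by Khintchine's inequality, which is enough in this case.

Otherwise let $\ell=\lfloor\log_2H\rfloor\le L$. Take the tree instance in which each of the $n=2^\ell-1$ internal nodes has its own label; then $f=1$. Give each leaf a block of $N=\lfloor T/2^\ell\rfloor$ consecutive rounds, and give the remaining rounds reward $0$. In the block of $h$ set
\[
r_t=\Pi_\ball(r_t'),\qquad r'_t=\delta u_h+\zeta_t,\qquad\delta=\frac1{200\,\ell\sqrt N},
\]
where the $\zeta_t\sim\mathcal N(1/4)$ are independent of each other and of the tree. Fix the seed, and let $\bar x_h$ be the average play in the block.

Let $\Xi$ be the list of the $r'_t$ in this block, and let $Y=(\chi_j)_{j\in P}$. Earlier rewards are functions of $Y$ and of variables independent of $(e_h,Y,\Xi)$. Lemma~\ref{lem-indep} and the formula for the Gaussian channel give
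\[
\MI(e_h;\bar x_h)\le\MI(e_h;\Xi\mid Y)\le\MI(u_h;\Xi)=\frac d2\ln(1+4N\delta^2V_\ell)\le\frac{10^{-4}d}{\ell^2}.
\]
Let $\phi$ be given by Lemma~\ref{lem-deviation} for the $\bar x_h$. It is affine, and $\zeta_t$ is independent of $(\phi,x_t)$. Summing over all blocks,
\[
\E\sum_t\ip{r'_t}{\phi(x_t)-x_t}=\delta N\sum_h\E\ip{u_h}{\phi(\bar x_h)-\bar x_h}\ge9\cdot10^{-4}\,\frac{\delta T}{2\ell^2}.
\]
Each $r'_t$ has law $\mathcal N(V)$ with $V\le0.26$. Integrating the tail bound of Lemma~\ref{lem-gauss} gives $\E\norm{r_t-r_t'}\le e^{-d/3}$. As $d\ge4\cdot10^4L^2$ and $T<2^{L+1}$, the resulting loss $2Te^{-d/3}$ is less than half of the bound above. The theorem follows from $\delta\ge\sqrt{H/(2T)}/(200L)$ and $H\ge\min\{T,10^{-4}k/L^2\}$.
\end{proof}

\filterthm*
\begin{proof}
We first work in exact arithmetic. By induction, $x_t$, $v_t$ and $y^j_t$ lie in $\ball$. Put
\[
p_t=\ell^2(v_t-x_t)=\sum_j\alpha_j(v_t-y^j_t).
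\]
Projection is nonexpansive, so $\norm{p_t}\le1$ for $t\le T$. Its optimality condition gives $\ip{r_t-p_t}{x-v_t}\le0$ for all $x\in\ball$. Let $\phi(x)=Mx+b$ be in $\Phi_d$, and take $x=\phi(v_t)$. Since $\op{M-\Id}\le2$ and $\norm{x_t-v_t}\le\ell^{-2}$,
\begin{equation}\label{split}
R^\phi_T\le\frac{2T}{\ell^2}+\sum_{t=1}^T\ip{p_t}{b}+\sum_{t=1}^T\ip{p_t}{(M-\Id)v_t}.
\end{equation}
The first sum telescopes, because $v_t-y^j_t=2^j(y^j_{t+1}-y^j_t)$. It is at most $\ell^22^\ell$.

For the second sum, set $v_t=0$ outside $\{1,\dots,T\}$, and extend $y^j_t$ and $p_t=\sum_j\alpha_j(v_t-y^j_t)$ accordingly. For $s\ge0$ we have $\norm{p_{T+1+s}}\le\ell^2(1-2^{-\ell})^s$, so $\sum_t\norm{p_t}^2\le T+\ell^42^\ell$. With $\hat v(\omega)=\sum_tv_te^{-\mathrm i\omega t}$, the transform of $p$ is $\hat p=\Lambda\hat v$, where
\[
\Lambda(\omega)=\sum_{j=0}^{\ell-1}\alpha_j\Lambda_j(\omega),\qquad
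\Lambda_j(\omega)=\frac{e^{\mathrm i\omega}-1}{e^{\mathrm i\omega}-1+2^{-j}}.
\]
We show below that
\begin{equation}\label{phase}
|\Lambda|-\re\Lambda\le\frac{C}{\ell^2}(1+|\Lambda|^2)\qquad\text{for all }\omega.
\end{equation}
Given this, Parseval's identity and $|\hat v^*M\hat v|\le\norm{\hat v}^2$ yield
\[
\sum_t\ip{p_t}{(M-\Id)v_t}\le\frac1{2\pi}\int_{-\pi}^\pi(|\Lambda|-\re\Lambda)\norm{\hat v}^2\,d\omega
\le\frac C{\ell^2}\sum_t\big(\norm{v_t}^2+\norm{p_t}^2\big).
\]
Thus~\eqref{split} is $O(T/\ell^2+\ell^22^\ell)$, which is $O(T/L^2)$ because $2^\ell\le\sqrt T$.

To prove~\eqref{phase}, we may take $\omega\in(0,\pi]$ by symmetry and continuity. Then $1/\Lambda_j=\beta_j-\mathrm i\tau_j$, with $\beta_j=1-2^{-j-1}\in[\frac12,1)$ and $\tau_j=2^{-j-1}\cot(\omega/2)\ge0$. Let $j^*$ be the least integer $j\ge0$ with $\tau_j\le1$. We have $\re\Lambda_j\ge0$ for all $j$, $\re\Lambda_j\ge2/5$ for $j\ge j^*$, and
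\[
0\le\im\Lambda_j\le\min\{4\tau_j,1/\tau_j\}\le4\cdot2^{-|j-j^*|}.
\]
Since $1+\kappa_j=(\ell+1)/(j+1)$, we have $\kappa_j-\kappa_{j+1}\le(1+\kappa_j)^2/(\ell+1)$, and so
\[
\alpha_j\le\bar\alpha_j:=\frac{2\kappa_j(1+\kappa_j)^2}{\ell+1}=\frac{2(\ell+1)(\ell-j)}{(j+1)^3}.
\]
The last expression shows that $\bar\alpha_j\le(1+|j-i|)^4\bar\alpha_i$ for $0\le i,j<\ell$. Taking $i=\min\{j^*,\ell-1\}$ and summing over $j$ gives $\im\Lambda=O(\bar\alpha_i)$.

If $j^*\ge\ell$, then $|\Lambda|-\re\Lambda\le\im\Lambda=O(\bar\alpha_{\ell-1})=O(\ell^{-2})$. If $j^*<\ell$, then $\re\Lambda\ge\frac25\sum_{j\ge i}\alpha_j=\frac25\kappa_i^2$, and
\[
|\Lambda|-\re\Lambda\le\frac{(\im\Lambda)^2}{2\re\Lambda}=O\Big(\frac{(1+\kappa_i)^4}{\ell^2}\Big)=O\Big(\frac{1+|\Lambda|^2}{\ell^2}\Big).
\]
This proves~\eqref{phase}.

For the memory bound, round each coordinate of each $y^j_t$ toward zero to a multiple of $1/(dT^2)$. The vectors stay in $\ball$ and occupy $O(dL\log(dT))$ bits. For fixed $r_t$, the update~\eqref{filter} is nonexpansive in the norm $\max_j\norm{y^j}$. The rounded plays therefore stay within $1/T$ of the exact ones, and the regret changes by at most $2$. The matching lower bound is Theorem~\ref{thm-memory} with $k=d$, where the minimum equals $1$.
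\end{proof}

\forecast*
\begin{proof}
By convexity, $\norm{r-x}^2-\norm{r-\phi(x)}^2\le4\ip{(r-x)/2}{\phi(x)-x}$. Giving the rewards $(r_t-x_t)/2\in\ball$ to the algorithms of Theorems~\ref{thm-filter} and~\ref{thm-lowrank} proves the upper bounds.

For the lower bound, use the rewards from the proof of Theorem~\ref{thm-memory} as outcomes, with $k=d$ and hence $f=1$. The bounds~\eqref{infobound} and~\eqref{clip} are unchanged. If $\mu\ge0.1$, Lemma~\ref{lem-deviation}(b) gives a rotation $\phi$. For a rotation, $\norm{r-x}^2-\norm{r-\phi(x)}^2=2\ip r{\phi(x)-x}$, so the average gain is $\Omega(1/L^2)$. If $\mu<0.1$, take the constant $b=z/(2\norm z)$. Then $\norm{r-x}^2-\norm{r-b}^2\ge2\ip r{b-x}-1/4$. By Lemma~\ref{lem-deviation}(a) and~\eqref{clip}, the average gain is at least $0.49-0.2-3/d-0.25\ge0.03$.
\end{proof}

\end{document}
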